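# What Pretraining Leaves for Reinforcement Learning: A Spectral Law for Facts, Traces and Outcome Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite corpus of atomic facts and reasoning traces leaves some facts uncovered, and post-training must then learn them from final answers. How does the cost of doing so depend on the corpus? We determine this cost, to exponential order, for state tracking in a random world with $N$ entities and a fixed number $M$ of relations. Let $\rho$ be the spectral radius of the graph of covered facts. For chains of length $\log N\ll L\le N^{o(1)}$, the cost is $\min\{M/\rho,\sqrt M\}^{L}e^{o(L)}$ examples. The upper bound uses only binary rewards. The lower bound holds for all statistical-query learners and for noisy gradient training of any architecture, even if the corpus was collected adaptively. We then compute $\rho$ for mixtures of facts and traces. Traces make post-training exponentially cheaper than atomic examples covering equally many facts. When some facts are held out of traces, an interior mixture can beat both pure sources exponentially.

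## 1 Introduction

Pretraining supplies facts and worked solutions, whereas reinforcement learning (RL) with outcome rewards supplies only a verdict on the final answer. A model that lacks a few facts fails almost every long problem, and the verdict does not say which step was wrong. The choice of pretraining data should therefore affect what post-training can achieve. This paper asks: **which property of a pretraining corpus determines the cost of learning the rest from outcomes?**

Huang, Zhang, Payani and Mirzasoleiman (2026) introduced a setting in which this can be made precise. A world consists of entities and of relations that permute them. An atomic example shows one transition. A reasoning trace shows a chain of transitions, but never uses certain *held* facts. For a linear-attention model at a fixed training horizon, they derive the best weighting of the two sources. They leave open how the mixture affects later fine-tuning and RL.

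We answer the RL question for post-training on long chains, without fixing an architecture. Draw an edge for each fact that appears in the corpus, and let $\rho$ be the spectral radius of the resulting directed graph. **Each additional reasoning step multiplies the cost of post-training by $\min\{M/\rho,\sqrt M\}$.**

The law has two regimes. When $\rho>\sqrt M$, the cost is, to exponential order, the inverse of the fraction of chains that use only covered facts. Waiting for problems that the base model can nearly solve is then optimal, and no method of credit assignment in our learner classes improves the exponent. When $\rho\le\sqrt M$, the corpus does not improve the exponent at all.

The number of covered facts does not determine $\rho$. Traces cover facts that connect to one another, and this raises the spectral radius. **Reasoning data therefore help even a model that already composes every known fact perfectly.**

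**Contributions.** First, we prove matching exponents for the cost of post-training after an arbitrary corpus (Theorem 1). Second, the proof gives a norm bound for random permutations that are partly revealed, with matrix coefficients of dimension $\exp(N^\gamma)$ (Lemma 4). Third, we derive an exact equation for the exponent of a mixture of facts and traces, and find the optimal mixture for large $M$ (Theorem 2).

## 2 Related Work

**Reasoning data and outcome rewards.** Akter et al. (2026) find empirically that reasoning data in pretraining give benefits that later training does not fully recover. Foster et al. (2025) and F. Chen et al. (2025) identify the base model's coverage of good responses as a key resource for post-training. Mousavi-Hosseini and Erdogdu (2026) prove a worst-case base-model barrier for linear autoregressive models. Barzilai et al. (2026) and Ran-Milo et al. (2026) study when reward-driven training learns compositional tasks. Rajaraman et al. (2026) weaken the coverage requirement using a curriculum of shorter instances.

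Our barrier is average-case and has a matching exponent for each corpus. It is also computational: there are only $N$ possible answers, and polynomially many examples would suffice for an unrestricted learner.

**Statistical queries and random permutations.** Statistical queries were introduced by Kearns (1998). Angluin et al. (2010) prove hardness for random automata under adversarial inputs. Wang et al. (2025) treat compositions of hidden permutations with permutations given in context. Closest to us, Giapitzakis et al. (2025) construct hard semiautomata under uniform inputs, using $\Omega(N^3\log N)$ letters and length $\Omega(N^2\log N)$. We use their expression of agreement probabilities through a tensor-product walk. These works do not give the learner part of the transition table.

We also rely on strong convergence of random permutations (Bordenave and Collins, 2019; C.-F. Chen et al., 2024). Bordenave and Collins (2024) allow matrix coefficients of quasipolynomial dimension, but for unconditioned permutations. Revealing a constant fraction of the entries changes the spectrum, so we need a separate argument. Its use of Markov's polynomial inequality is inspired by C.-F. Chen et al. (2024).

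## 3 Setting: state tracking after pretraining

### 3.1 Preliminaries

Throughout, $M\ge2$ is fixed and $N\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition 1 (World).** The relations $\pi_1,\dots,\pi_M$ are independent uniform permutations of $[N]$. A *fact* is a pair $(e,r)$ with value $\pi_r(e)$, so there are $D=NM$ facts. A *chain* is an entity $e$ together with a word $w=(r_1,\dots,r_L)$. Its answer is $\pi_w(e)$, where $\pi_w=\pi_{r_L}\cdots\pi_{r_1}$.

**Definition 2 (Corpus and spectral coverage).** A *pretraining procedure* looks up facts one at a time. Its choices, including when to stop, may depend on earlier values and on independent randomness. The *corpus* $\mathcal C$ is its full transcript. Facts that were looked up are *covered*, and the others are *missing*. Let $B_{yx}$ be the number of covered facts leading from $x$ to $y$, and let $\rho(B)$ be the spectral radius of $B$. The *spectral coverage* is
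$$\lambda=\lambda(B)=\max\{\rho(B)/M,\;M^{-1/2}\}.$$

A post-training example is a triple $\omega=(w,e,y)$. Under $P_\pi$, the chain is uniform of length $L$ and $y=\pi_w(e)$. Under $P_0$, the whole triple is uniform. The *accuracy* of a predictor is its probability of answering a uniform chain correctly.

**Definition 3 (Learners).** A learner knows the corpus and has unlimited computation. Its budget $n\ge1$ may depend on the corpus.

- A *query learner* adaptively submits functions $\phi(\omega)\in[0,1]$. It receives $\bar\phi=\mathbb E_\pi\phi$ up to an error of $\max\{1/n,\sqrt{\bar\phi(1-\bar\phi)/n}\}$. This is the $\mathrm{VSTAT}(n)$ oracle of Feldman et al. (2017), which models batches of size $n$.
- A *streaming learner* receives $n$ independent examples and retains one message from each. The message is drawn from a channel $\mathsf K(\cdot\mid\omega)$, chosen using the corpus and earlier messages. The learner has *capacity* $\Gamma\ge1$ if every channel it uses satisfies $\mathbb E_{\omega\sim P_0}\,\chi^2(\mathsf K(\cdot\mid\omega)\,\|\,\nu)\le\Gamma$, where $\nu$ is the message law under $P_0$.

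Messages of $b$ bits have capacity at most $2^b$. A vector of norm at most one plus $\mathcal N(0,\varsigma^2I)$ noise has capacity at most $e^{4/\varsigma^2}$ in any dimension, by convexity of $\chi^2$. Streaming learners thus include one-pass policy gradient with clipped, noisy per-prompt updates. The architecture, the chain of thought and the number of rollouts per prompt are arbitrary.

### 3.2 The cost of post-training

**Theorem 1 (Spectral law).** *Fix $M\ge2$ and $\varepsilon>0$. There is $\gamma>0$ such that the following holds for every pretraining procedure and every $L=L(N)\ge25\log_MN$. Put*
$$n_*=\min\{N^{-3}(\lambda+\varepsilon)^{-L},\ \exp(N^\gamma)\}.$$

*(a) W.h.p., a query learner with budget $N^6\lambda^{-L}$ and at most $M^2N^2$ queries recovers every fact. So does a streaming learner with budget $N^9\lambda^{-L}$ that retains one reward bit per example.*

*(b) Consider any query learner with budget $n\le n_*$ and at most $\exp(N^\gamma)$ queries. W.h.p., it is valid to answer each query $\phi$ by $\mathbb E_0\phi$, and the learner then has accuracy at most $2/N$.*

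*(c) W.h.p., any given streaming learner with $n\Gamma\le n_*$ has accuracy at most $2/N$.*

For $\log N\ll L\le N^{o(1)}$ and polynomial capacity, the necessary and sufficient budget is therefore $\lambda^{-L}e^{o(L)}$.

To interpret $\lambda$, let $\alpha_L$ be the fraction of length-$L$ chains that use only covered facts. When $\rho(B)\ge\sqrt M$, the proof shows that w.h.p. $\lambda^L/N\le\alpha_L\le C(\lambda+\varepsilon)^L$. Lemma 1 also shows that $\lambda$ is determined, to any fixed precision, by the values $\alpha_t$ for bounded $t$. Short problems thus predict the cost of long ones.

The proof is in Appendix A. For the lower bound, we show that an informative query forces the true world to correlate with one of a bounded list of guessed worlds. We then split the correlation operator into its conditional mean given the corpus and a fluctuation. The mean grows at rate at most $\max\{\rho,\sqrt M\}+\varepsilon$. Re-randomizing one missing fact in the middle of a chain shows that the fluctuation does not increase this rate.

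## 4 Facts, traces and the optimal mixture

We now fix a pretraining budget of $cD$ supervised transitions, with $c>0$. A fraction $\beta$ is spent on uniform atomic examples. The rest is spent on traces of a fixed length $\ell\ge2$, drawn uniformly from the chains that avoid held facts. A fraction $q=1-p<1$ of the facts is held.

We first hold out all facts of $qM$ fixed relations. The corpus then satisfies Definition 2 for every $\beta$, and its exponent can be computed exactly.

**Theorem 2 (Mixture law).** *Put $a=\beta c$, $s=(1-\beta)c/p$, $v=e^{-a-s}$, and*
$$E(z)=1+v\sum_{i=1}^{\ell-1}\Big(e^{s(1-i/\ell)(pM)^{-i}}-1\Big)z^i .$$
*Then $\lambda\to\max\{\bar\lambda(\beta),M^{-1/2}\}$ in probability, where $\bar\lambda(\beta)$ is the unique solution in $(0,1)$ of*
$$1-\bar\lambda=qe^{-a}+\frac{pv}{E(p/\bar\lambda)}.\tag{1}$$
*Moreover:*

*(a) Atomic examples alone give $\bar\lambda(1)=1-e^{-c}$.*

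*(b) If $q=0$, every mixture covers a fraction $1-e^{-c}+o(1)$ of the facts, but $\bar\lambda$ is strictly decreasing in $\beta$.*

*(c) If $1-e^{-c}\ge\max\{p,M^{-1/2}\}$, every $\beta$ that maximizes the limiting spectral coverage lies in $(0,1)$.*

*(d) For fixed $q\in(0,1)$, $\ell$ and $c$, every maximizer $\beta^*$ satisfies, as $M\to\infty$,*
$$1-\beta^*=(1+o(1))\,\frac{p}{q}\cdot\frac{1-1/\ell}{M\,c\,(e^c-1)}.$$

By Theorem 1, each strict gain in spectral coverage is a saving exponential in $L$. For example, take $M=2$, $q=0$, $c=1.2$ and $\ell=10$. Either source covers $69.9\%$ of the facts. The atomic corpus lies below the threshold $1/\sqrt2$, so post-training costs about $1.41^L$, as it would with no corpus. The traces give $\bar\lambda\approx0.80$ and a cost of about $1.25^L$.

In part (d), longer traces and fewer held facts both favor *more* traces. Huang et al. (2026) find the opposite trends for held-transition error at a fixed horizon. The objectives differ, so there is no contradiction, but a mixture rule derived for one should not be assumed to serve the other.

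The advantage of mixing persists for the random mask used by Huang et al. (2026).

**Proposition 3 (Random held facts).** *Let the held set be a uniform set of $qD$ facts, and suppose $1-e^{-c}\ge\max\{p,M^{-1/2}\}$. For $\beta\in\{0,1\}$, Theorem 1(b,c) holds with $1-e^{-c}$ in place of $\lambda$. For some $\beta\in(0,1)$, Theorem 1(a) holds with a strictly larger constant in place of $\lambda$.*

Both results are proved in Appendix B.

## 5 Conclusion

In random state-tracking worlds, one number summarizes how a corpus affects the exponential cost of outcome-based post-training: the spectral radius of its covered facts. Atomic examples raise it by covering facts broadly, and traces raise it by covering facts that connect. Equation (1) quantifies the tradeoff.

**Limitations.** We idealize pretraining as perfect recall and composition of covered facts. This strengthens the lower bound but is an assumption in the upper bound, whose algorithms are tabular. The lower bound does not cover noiseless SGD on individual examples. Prompts are uniform and of one length, and access to short prompts would remove the barrier. For fixed $q>0$, the best mixture improves on atomic examples by only $\Theta(M^{-2})$ in spectral coverage. We report no experiments.

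## Appendix A. Proof of the spectral law

We identify permutations with matrices through $\pi_r\delta_e=\delta_{\pi_r(e)}$. Put
$$A=\sum_r\pi_r,\qquad u=\mathbf 1/\sqrt N,\qquad \Pi=I-uu^\top,\qquad \Lambda(B)=M\lambda(B).$$
Doubly stochastic matrices commute with $\Pi$. We write $I_V$ for the coordinate projection onto $V\subseteq[N]$. Constants $C$ may depend on $M$, $\varepsilon$ and a fixed moment order, and $N$ is sufficiently large.

We use two elementary bounds. *Domination:* if the blocks of a matrix have norms bounded by the entries of a nonnegative matrix $X$, then its norm is at most $\|X\|$. *Schur's bound:* $\|X\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum.

We also use three published results.

**(F1) Strong convergence.** Fix a noncommutative polynomial and $\epsilon>0$. With probability $1-O(1/N)$, its norm at $(\pi_r|_{u^\perp})_r$ exceeds its norm in the regular representation of the free group by at most $\epsilon$ (C.-F. Chen et al., 2024, Theorem 3.9). The same holds w.h.p. for the action on mean-zero functions of ordered pairs of distinct entities (Bordenave and Collins, 2019).

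In the regular representation, $\sum_{|w|=j}c_ww$ has norm at most $(j+1)\|c\|_2$ (Haagerup, 1979). Taking a finite net of coefficient vectors, we conclude that for fixed $J$ the world is *$J$-regular* with probability $1-O(1/N)$, meaning that
$$\Big\|\sum_{w\in[M]^j}c_w\pi_w\Pi\Big\|\le(j+2)\|c\|_2\qquad\text{for all }j\le J\text{ and all real }c.\tag{2}$$

**(F2) Matrix Khintchine inequality.** For $d\times d$ matrices $W_a$, independent uniform signs $\xi_a$, and fixed $m$,
$$\Big(\mathbb E\big\|\textstyle\sum_a\xi_aW_a\big\|^m\Big)^{1/m}\le C\sqrt{\log 2d}\,\max\Big\{\big\|\sum_aW_aW_a^\top\big\|,\big\|\sum_aW_a^\top W_a\big\|\Big\}^{1/2}.$$
This follows by integrating the tail bound in Tropp (2015, Theorem 4.1.1).

**(F3) Markov's polynomial inequality.** A real polynomial $f$ of degree $t$ satisfies $|f'(0)|\le2t^2\sup_{[0,1]}|f|$. Applying linear functionals extends this to polynomials with values in a normed space.

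For a matrix $0\le B\le A$, with inequalities entrywise, define
$$\alpha_t=M^{-t}u^\top B^tu,\qquad \hat\lambda_n(B)=\max_{0\le t\le n}\big(\alpha_tM^{-(n-t)/2}\big)^{1/n}.$$

**Lemma 1 (Uniform growth and locality).** *For every $\varepsilon\in(0,1)$ there are $J,C,n_0$ such that, in every $J$-regular world, every $0\le B\le A$ satisfies*
$$\|B^n\|\le C(\Lambda(B)+\varepsilon)^n\quad(n\ge0),\qquad|\lambda(B)-\hat\lambda_n(B)|\le\varepsilon\quad(n\ge n_0).$$

*Proof.* Let $j\le J$ be a large constant and put $\eta=(j+2)M^{j/2}$. By (2), $\|A^j\Pi\|\le\eta$.

**1. A diagonal scaling.** Let $\Lambda'=\Lambda(B)+\varepsilon/2$. The positive vectors $f=(I-B/\Lambda')^{-1}\mathbf 1$ and $g=(I-B^\top/\Lambda')^{-1}\mathbf 1$ satisfy $Bf\le\Lambda'f$ and $B^\top g\le\Lambda'g$. Put $h_x=\frac12\log(g_x/f_x)$. The Schur test with the vector $(\sqrt{f_xg_x})_x$ shows that $(B_{xy}e^{h_x-h_y})_{xy}$ has norm at most $\Lambda'$.

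**2. A bounded scaling.** Using order statistics of $h$, choose at most $M^{2j}$ real thresholds so that each open interval they cut out contains $h_x$ for at most $NM^{-2j}$ entities. The set $V$ of entities in one interval satisfies
$$\|A^jI_V\|\le\eta+M^j\sqrt{|V|/N}\le\eta+1.$$

Let $H=j\log M$. Let $\zeta(t)$ be the measure of the set of points of $(-\infty,t]$ within distance $H$ of a threshold. Then $\zeta$ is nondecreasing and 1-Lipschitz, with values in $[0,2HM^{2j}]$. Each pair $(x,y)$ falls into one of three cases.

- Either $h_x\ge h_y$, or $[h_x,h_y]$ contains a threshold and has length at most $H$. Then $\zeta(h_x)-\zeta(h_y)\le h_x-h_y$.
- The interval $[h_x,h_y]$ contains a threshold and is longer than $H$. Then $\zeta(h_x)-\zeta(h_y)\le-H$.
- We have $h_x<h_y$, and both lie in the same open interval. Then $\zeta(h_x)-\zeta(h_y)\le0$.

Split the matrix $\big((B^j)_{xy}e^{\zeta(h_x)-\zeta(h_y)}\big)_{xy}$ accordingly. By domination, the three parts have norms at most $\Lambda'^j$, $1$ and $\eta+1$; the third is block diagonal. For large $j$, the sum is at most $(\Lambda(B)+\varepsilon)^j$, uniformly over $\Lambda(B)\in[\sqrt M,M]$. The scaling has bounded condition number, so taking powers proves the first claim.

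**3. Locality.** Enlarge $j$ so that $\eta\le(\sqrt M+\varepsilon)^j$. If $x\ge0$ and $\|x\|\le1$, then
$$B^jx\le A^jx\le M^ju+\eta x'$$
for some $x'\ge0$ with $\|x'\|\le1$. Iterating gives
$$B^nx\le M^j\sum_{i<\lfloor n/j\rfloor}\eta^iB^{n-(i+1)j}u+x'',\qquad\|x''\|\le M^j\eta^{\lfloor n/j\rfloor}.$$
The same inequality for $B^\top$ bounds $\|B^tu\|=\max_{y\ge0,\|y\|=1}u^\top(B^\top)^ty$ in terms of $\alpha_0,\dots,\alpha_t$. Combining the two,
$$\rho(B)^n\le\|B^n\|\le C(n+1)^2\max_{t\le n}M^t\alpha_t(\sqrt M+\varepsilon)^{n-t}\le C(n+1)^2\big((1+\varepsilon)M\hat\lambda_n\big)^n.$$
Also $\hat\lambda_n\ge M^{-1/2}$, by taking $t=0$. Conversely, the first claim gives $\hat\lambda_n\le C^{1/n}(\lambda+\varepsilon)$. Using these bounds with a smaller $\varepsilon$ and large $n$ proves the second claim. ∎

**The conditional world.** Let $K_r$ be the partial permutation matrix of the covered facts of relation $r$. Let $X_r$ and $Y_r$ index its zero columns and zero rows. Given $\mathcal C$, the missing parts of the $\pi_r$ are independent uniform bijections $X_r\to Y_r$, because all consistent worlds produce the same transcript. Hence
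$$P_r:=\mathbb E[\pi_r\mid\mathcal C]=K_r+y_rx_r^\top,$$
where $x_r,y_r$ are the indicators of $X_r,Y_r$ scaled to unit norm, or zero if these sets are empty. The matrix $P_r$ is doubly stochastic.

For orthogonal $d\times d$ matrices $\sigma_1,\dots,\sigma_M$ that are fixed given $\mathcal C$, define
$$T=\sum_r\sigma_r\otimes\pi_r\Pi,\qquad T_0=\sum_r\sigma_r\otimes P_r\Pi,\qquad Z=T-T_0.$$
Zeroth powers of these operators mean $I\otimes\Pi$.

Fix $\varepsilon\in(0,1)$ and put $\Theta=\Lambda(B)+\varepsilon$. Let $J_1$ and $C_1\ge1$ be given by Lemma 1 for $\varepsilon/2$. Choose $J\ge J_1$ so that
$$C_1\big(1+MJ(J+3)\big)(\Lambda+\varepsilon/2)^J\le(\Lambda+\varepsilon)^J\quad\text{for all }\Lambda\in[\sqrt M,M].\tag{3}$$
By submultiplicativity, a $J$-regular world has $\|A^t\Pi\|\le C\Theta^t$ for all $t$.

Let $k=\lfloor\frac1{100}\log_{2M}N\rfloor$. Let $V_0$ be the set of entities from which some directed walk of length at most $k$ visits an entity twice. Exposing each walk one step at a time gives $\mathbb E|V_0|\le NM^kk^2/(N-k)$. Call the world *typical* if it is $J$-regular and $|V_0|\le N^{1/8}$. This fails with probability at most $N^{-1/10}$.

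Call a corpus *good* if it satisfies two conditions:

- Each $|X_r|$ is zero, or is even and at least $\sqrt N$.
- $\Pr(\pi\text{ is not typical}\mid\mathcal C)\le N^{-1/20}$.

For every procedure, the second condition holds with probability at least $1-N^{-1/20}$. Lemma 4 will arrange the first.

**Lemma 2 (The conditional mean).** *For a good corpus, $\|T_0^t\|\le C\Theta^t$ for all $t$, $d$ and $\sigma$.*

*Proof.* **1. Comparison with a memoryless walk.** Fix a word $w$ of length $t\le J$. A column of $P_w=P_{r_t}\cdots P_{r_1}$ is the endpoint law of a walk that follows covered facts and, at a missing fact of relation $r$, jumps to a uniform point of $Y_r$.

Suppose no two jumps of a run have the same origin or the same destination. That run is at least as likely under the conditional law of $\pi$ as under the memoryless walk.

For a given pair of steps, each of the two coincidences has memoryless probability at most $N^{-1/2}$. Indeed, a jump is uniform on at least $\sqrt N$ points, and doubly stochastic steps cannot increase the largest point mass. The endpoint laws therefore differ by at most $t^2N^{-1/2}$ in total variation. Schur's bound gives
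$$\|P_w-\mathbb E[\pi_w\mid\mathcal C]\|\le2tN^{-1/4}.$$

**2. Action on one entity vector.** In a $J$-regular world, for unit vectors $z\in\mathbb R^d$ and $x\in\mathbb R^N$, (2) gives
$$\|T^t(z\otimes x)\|^2=\sum_{i=1}^d\Big\|\sum_w(\sigma_wz)_i\,\pi_w\Pi x\Big\|^2\le(t+2)^2M^t.$$
Taking conditional expectations and using Step 1, we get $\|T_0^t(I\otimes x)\|\le(t+3)M^{t/2}$ for $t\le J$.

**3. Expansion at the first missing fact.** Put $K=\sum_r\sigma_r\otimes K_r$. A good corpus has a $J$-regular completion. Domination and Lemma 1 therefore give $\|K^i\|\le C_1(\Lambda+\varepsilon/2)^i$. Now
$$T_0^J=(I\otimes\Pi)K^J+\sum_{i<J}\sum_rT_0^{J-1-i}(\sigma_r\otimes y_rx_r^\top)K^i.$$
Step 2 and (3) give $\|T_0^J\|\le\Theta^J$. Submultiplicativity finishes the proof. ∎

For a random matrix $X$, write $\|X\|_{[m]}=\mathbb E[\|X\|^m\mid\mathcal C]^{1/m}$.

**Lemma 3 (One missing fact in the middle).** *Fix $m\ge1$ and a good corpus. Suppose $0\le i<j$, $3j\le k$ and $M^{3j}\le N^{1/(20m)}$. Then*
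$$\|T^jZT_0^iT^j\|_{[m]}\le Cj^2\sqrt{\log(dN)}\;\Theta^{i+j}\big(1+\|T^j\|_{[m]}\big).$$

The left side contains $T^j$ twice and the right side only once. Lemma 4 iterates this gain.

*Proof.* **1. Random switchings.** Fix $\theta\in[0,1]$. Independently of $\pi$, choose a uniform perfect matching of each $X_r$. Independently declare each pair *active* with probability $\theta$, and each active pair *flipped* with probability $1/2$.

Let $g_r$ be the product of the active transpositions of $X_r$, and $g_r'$ the product of the flipped ones. Put $\pi_r'=\pi_rg_r'$, and define $T'$ and $A'$ from $\pi'$. Set
$$F=T'^j,\qquad G=T_0^iT'^j,\qquad W=F\Big(\sum_r\sigma_r\otimes\pi_r(I-g_r)\Big)G.$$
Given all switching variables, $\pi'$ has the same law as $\pi$. It is therefore independent of them.

For an active pair $a=\{x,x'\}$ of relation $r=r(a)$, put $b_a=\delta_x-\delta_{x'}$ and $c_a=\pi'_rb_a$. Put $\xi_a=-1$ if $a$ is flipped, and $\xi_a=1$ otherwise. We have $I-g_r=\sum_{a:\,r(a)=r}b_ab_a^\top$ and $\pi_rb_a=\xi_ac_a$. Hence
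$$W=\sum_a\xi_aW_a,\qquad W_a=F(I\otimes c_a)\,\sigma_{r(a)}\,(I\otimes b_a^\top)G.$$
Given $\pi'$, the matchings and the active pairs, the $\xi_a$ are independent uniform signs.

**2. The variance.** Both $\sum_ab_ab_a^\top$ and $\sum_ac_ac_a^\top$ have norm at most $2M$. Thus
$$\Big\|\sum_aW_aW_a^\top\Big\|\le2M\|F\|^2\max_a\|(I\otimes b_a^\top)G\|^2,$$
$$\Big\|\sum_aW_a^\top W_a\Big\|\le2M\|G\|^2\max_a\|F(I\otimes c_a)\|^2.$$

Suppose $\pi'$ is typical, and put $\bar A=\sum_rP_r$. Lemma 2 with $d=1$ and $\sigma_r=1$ gives $\|\bar A^i\Pi\|\le C\Theta^i$. Since $b_a$ and $c_a$ are orthogonal to $u$, we may drop the projections $\Pi$ next to them and apply domination:
$$\|(I\otimes b_a^\top)G\|\le2\max_x\|\delta_x^\top\bar A^iA'^j\|\le2\|\bar A^i\Pi\|\,\|A'^j\Pi\|+\frac{2M^{i+j}}{\sqrt N}\le C\Theta^{i+j}.$$
Likewise, $\|F(I\otimes c_a)\|\le C\Theta^j$. Lemma 2 also gives $\|G\|\le C\Theta^i\|T'^j\|$.

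If $\pi'$ is not typical, we use $\|W\|\le2M^{3j}$. This event contributes at most $2$ to $\|W\|_{[m]}$. By (F2),
$$\|W\|_{[m]}\le C\sqrt{\log(dN)}\;\Theta^{i+j}\big(1+\|T^j\|_{[m]}\big).\tag{4}$$

**3. Averaging out the switchings.** Put $T_{(\theta)}=(1-\frac\theta2)T+\frac\theta2T_0$. We claim that, for typical $\pi$,
$$\big\|\big(\mathbb E[W\mid\pi]-\theta\,T_{(\theta)}^jZT_0^iT_{(\theta)}^j\big)(I\otimes I_{V_0^c})\big\|\le1.\tag{5}$$

Expand $W$ over words of length $2j+i+1\le k$, and move $\Pi$ to the left. Each word contributes the difference of two products, whose factors have the form $\pi_r$, $\pi_rg_r$, $\pi'_r$ or $P_r$.

Each product describes a walk. At a covered fact, the walk follows $\pi$. At a missing fact $(x,r)$, it exposes a *companion* $x'\in X_r$ and moves to $\pi_r(x)$ or $\pi_r(x')$. For a factor $P_r$, the companion is fresh and uniform, and the walk moves to $\pi_r(x')$. For the other factors, the companion is the matched partner of $x$, and the factor and the state of that pair determine the move.

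Compare this with the memoryless walk that draws a fresh uniform companion and a fresh state at every missing fact. Its transition matrices result from the replacements
$$\pi'_r\mapsto(1-\tfrac\theta2)\pi_r+\tfrac\theta2P_r,\qquad\pi_rg_r\mapsto(1-\theta)\pi_r+\theta P_r.$$
These replacements turn $W$ into exactly $\theta\,T_{(\theta)}^jZT_0^iT_{(\theta)}^j$.

Call a run *clean* if its visited entities and companions are all distinct. A clean run is at least as likely for the true walk as for the memoryless one. This is because each exposed pair is new, has conditional probability at least $1/|X_r|$, and has an independent state.

Now start the memoryless walk outside $V_0$. Suppose each companion lies outside $V_0$, at undirected distance more than $2k$ from the start and from all earlier companions. The run then consists of self-avoiding $\pi$-walks inside disjoint balls around these points, so it is clean. Hence the probability of an unclean run is at most
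$$k\big(N^{1/8}+(k+1)(2M)^{2k+1}\big)N^{-1/2}\le N^{-1/3}.$$
On the columns outside $V_0$, Schur's bound gives an error of norm at most $2N^{-1/6}$ for each product. There are at most $2M^k$ products, which proves (5).

**4. Extrapolation to $\theta=0$.** The random matrix
$$\Phi(\theta)=\mathbf 1\{\pi\text{ typical}\}\;\theta\,T_{(\theta)}^jZT_0^iT_{(\theta)}^j(I\otimes I_{V_0^c})$$
is a polynomial in $\theta$ of degree at most $2j+1$. By (5) and Jensen's inequality, $\|\Phi(\theta)\|_{[m]}\le1+\|W\|_{[m]}$ on $[0,1]$. So (4) and (F3) give the claimed bound for
$$\Phi'(0)=\mathbf 1\{\pi\text{ typical}\}\;T^jZT_0^iT^j(I\otimes I_{V_0^c}).$$

For typical $\pi$, domination gives
$$\|T^j(I\otimes I_{V_0})\|\le\|A^jI_{V_0}\|\le C\Theta^j+M^j\sqrt{|V_0|/N}\le C\Theta^j.$$
The columns in $V_0$ therefore contribute at most $C\Theta^{i+j}\|T^j\|_{[m]}$. Atypical $\pi$ contribute at most $2$. ∎

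**Lemma 4 (Conditional norm bound).** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Take any pretraining procedure. Let $\sigma_1,\dots,\sigma_M$ be orthogonal matrices of dimension $d\le\exp(5N^\gamma)$, jointly independent of $\pi$ given $\mathcal C$. Then w.h.p.*
$$\|T^L\|\le\sqrt N\,M^L(\lambda+\varepsilon)^L\quad\text{for all }L.$$

*Proof.* **1. Reduction to a good corpus.** If $|X_r|<2\sqrt N$, look up all remaining facts of relation $r$. Otherwise, if $|X_r|$ is odd, look up one more. The enlarged corpus satisfies Definition 2 and is good w.h.p.

We added $O(\sqrt N)$ facts, which changes $\alpha_t$ by $O(N^{-1/2})$ for each fixed $t$. By Lemma 1, $\lambda$ changes by $o(1)$ in probability. Condition on the enlarged corpus and on $\sigma$.

**2. A recursion.** Choose $R$ with $M^{2(2/3)^R}\le1+\varepsilon$. Put $j_0=\lfloor\gamma\log_MN\rfloor$ and $k_1=3^Rj_0$. Take $\gamma$ small enough that $k_1\le k$ and $M^{k_1}\le N^{1/(20\cdot2^R)}$. For $0\le s\le R$, define
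$$Q_s=\max_{0\le t\le3^sj_0}\Theta^{-t}\|T^t\|_{[2^{R-s}]}.$$
Then $Q_s\ge1$ and $Q_0\le M^{j_0}$.

Let $s<R$ and $3^sj_0<t\le3^{s+1}j_0$. Put $j=\lceil t/3\rceil$ and $h=t-2j$, so that $0\le h\le j\le3^sj_0$. Telescoping the middle $h$ factors gives
$$T^t=T^jT_0^hT^j+\sum_{i<h}T^{h-1-i}\big(T^jZT_0^iT^j\big).$$
Cauchy–Schwarz and Lemmas 2 and 3 now yield
$$Q_{s+1}\le Ck^3\sqrt{\log(dN)}\,Q_s^2\le M^{j_0}Q_s^2.$$
The last step uses $\sqrt{\log(dN)}=O(N^{\gamma/2})$ and $M^{j_0}\ge N^\gamma/M$.

**3. Solving the recursion.** It follows that
$$M^{j_0}Q_R\le(M^{j_0}Q_0)^{2^R}\le M^{2^{R+1}j_0}\le(1+\varepsilon)^{k_1}.$$
So $\|T^{k_1}\|\le((1+\varepsilon)\Theta)^{k_1}$ with conditional probability at least $1-M^{-j_0}$. On this event, $\|T^L\|\le M^{k_1}((1+\varepsilon)\Theta)^L$ for all $L$, and $M^{k_1}\le\sqrt N$. Starting from a smaller $\varepsilon$ gives the statement. ∎

The next lemma combines Lemma 4 with the standard pairwise-correlation argument for statistical queries (see Szörényi, 2009). Theorem 1(b,c) is vacuous when $n_*<1$, so we work on the event $n_*\ge1$. Put $\tau^2=1/(Nn_*)$.

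**Lemma 5 (Uninformative statistics).** *Take a family of at most $\exp(3N^\gamma)$ real functions of $\omega$, independent of $\pi$ given $\mathcal C$. W.h.p., every $\phi$ in the family satisfies*
$$|\mathbb E_\pi\phi-\mathbb E_0\phi|\le\tau\sqrt{\operatorname{Var}_0\phi}.\tag{6}$$

*Proof.* For a world $\sigma$, let $\psi_\sigma=N\mathbf 1\{y=\sigma_w(e)\}-1\in L^2(P_0)$. Then $\mathbb E_\sigma\phi-\mathbb E_0\phi=\langle\phi,\psi_\sigma\rangle$ and $\|\psi_\sigma\|^2=N-1$. With $\iota=\sum_e\delta_e\otimes\delta_e$,
$$\langle\psi_\sigma,\psi_\pi\rangle=\mathbb E_w\operatorname{tr}(\sigma_w^\top\pi_w\Pi)=M^{-L}\,\iota^\top\Big(\sum_r\sigma_r\otimes\pi_r\Pi\Big)^L\iota.\tag{7}$$

Normalize a nonconstant $\phi$ to have mean zero and variance one under $P_0$. Among all worlds with $\langle\phi,\psi_\sigma\rangle>\tau$, choose a maximal set whose pairwise inner products are at most $\tau^2/2$. If this set has $h$ members, Cauchy–Schwarz gives $h^2\tau^2\le hN+h^2\tau^2/2$, so $h\le2N/\tau^2$. By maximality, every world with $\langle\phi,\psi_\sigma\rangle>\tau$ has inner product greater than $\tau^2/2$ with some member.

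Do this for $\phi$ and $-\phi$, for every $\phi$ in the family. The direct sum of all chosen worlds has dimension at most $\exp(5N^\gamma)$ and is independent of $\pi$ given $\mathcal C$. By Lemma 4 and (7), w.h.p. every chosen world satisfies
$$|\langle\psi_\sigma,\psi_\pi\rangle|\le N^{3/2}(\lambda+\varepsilon)^L\le\tau^2/2.$$
Hence no function in the family violates (6). ∎

**Lemma 6 (Two algorithms).** *W.h.p., the world is such that, for every set of covered facts, at most $M^2N^2$ queries with budget $n=N^6\lambda^{-L}$ recover it. Each query is the indicator that the chain lies in a specified set and has a specified answer.*

*Proof.* By (F1) and submultiplicativity, w.h.p. $\|A^t\Pi\|\le CM^{2t/3}$ for all $t$, and the same bound holds for the action on distinct pairs. In particular, $A^t$ has positive entries at $t=\lceil4\log_MN\rceil$, which bounds the directed diameter.

**1. The case $\rho(B)\ge\sqrt M$.** Write $\rho=\rho(B)$. Let $z$ index a largest coordinate of a nonnegative Perron vector of $B$. Then $(B^t\mathbf 1)_z\ge\rho^t$, so at least $\rho^t$ covered chains of length $t$ end at $z$.

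We learn the facts in breadth-first order from $z$. Suppose all facts leaving entities at distance less than $h$ are known, and let $x$ be at distance $h$. At least $\rho^{L-1-h}$ known chains of length $L-1$ end at $x$.

For each $r$ and $y$, query the event that the first $L-1$ steps are known and end at $x$, the last relation is $r$, and the answer is $y$. Its probability is zero unless $y=\pi_r(x)$. In that case it is at least
$$\frac{\rho^{L-1-h}}{NM^L}\ge\frac{\lambda^L}{M^2N^5}\ge\frac{10}n.$$
Any valid response separates these two cases. In total we use $MN^2$ queries.

**2. The case $\rho(B)<\sqrt M$.** We use the excess of fixed points of a squared word (see Nica, 1994). Write $L=2t+h$ with $h\in\{1,2\}$, so that $t\ge12\log_MN$. For uniform $w\in[M]^t$, the image under $\pi_w$ of an entity, or of a distinct pair, is uniform up to $O(N^{-4})$ in each probability.

Sum over the intermediate entity $\pi_w(e)$, treating the value $e$ separately. This gives
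$$\Pr(\pi_w^2(e)=e)=\frac{2+o(1)}N,\qquad\Pr(\pi_w^2(e)=y)=\frac{1+o(1)}N\quad(y\ne e).$$
For each $e$, $y$ and $w'\in[M]^h$, query the event that the chain starts at $e$, its word has the form $www'$, and its answer is $y$. Put $p_*=M^{t-L}N^{-2}$. The probability is $(2+o(1))p_*$ if $y=\pi_{w'}(e)$, and $(1+o(1))p_*$ otherwise. Since $np_*\ge N^4/M$, the responses identify every $\pi_{w'}$.

If $h=1$, we are done. If $h=2$, suppose a world $\sigma$ has the same two-step products as $\pi$. Then $g=\pi_r^{-1}\sigma_r=\pi_{r'}\sigma_{r'}^{-1}$ does not depend on $r$ or $r'$, and $\pi_rg\pi_r^{-1}=g^{-1}$. So $g$ commutes with all words of even length. These act transitively on distinct pairs, which forces $g$ to be the identity. ∎

**Proof of Theorem 1.**

**Part (a).** Lemma 6 gives the query learner. By Bernstein's inequality, $O(n\log N)$ fresh examples produce a valid response to one query with probability $1-N^{-3}$. To evaluate the query on an example, the learner submits the specified answer when the chain is in the specified set, and records whether it was rewarded. The total is at most $N^9\lambda^{-L}$ examples.

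**Part (b).** Run the learner with the responses $\mathbb E_0\phi$. Its queries and its predictor are then independent of $\pi$ given $\mathcal C$, so Lemma 5 applies.

For one query, let $\Delta=|\bar\phi-\mathbb E_0\phi|$. Since $\operatorname{Var}_0\phi\le\bar\phi(1-\bar\phi)+\Delta$, inequality (6) gives
$$\Delta\le\max\Big\{2\tau^2,\sqrt{2\tau^2\bar\phi(1-\bar\phi)}\Big\}.$$
As $2\tau^2\le1/n$, all the responses are valid.

Finally, let $\phi(w,e,y)$ be the probability that the predictor outputs $y$ on $(w,e)$. Under $P_0$ it has mean $1/N$ and variance at most $1/N$. By (6), the accuracy is at most $1/N+\tau/\sqrt N\le2/N$.

**Part (c).** Run the learner on examples from $P_0$. Its messages are then independent of $\pi$ given $\mathcal C$. At step $t$, let $\nu_t$ be the conditional message law, and let $\phi_{t,z}(\omega)$ be the density of the channel at message $z$ relative to $\nu_t$. Then
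$$\mathbb E_0\phi_{t,z}=1,\qquad\mathbb E_{z\sim\nu_t}\operatorname{Var}_0\phi_{t,z}\le\Gamma.$$
With true examples, the message would have density $r_t(z)=\mathbb E_\pi\phi_{t,z}$, which lies in $[0,N]$.

For the analysis, draw $nN^4$ additional independent messages from each $\nu_t$. This produces at most $\exp(3N^\gamma)$ functions $\phi_{t,z}$, and w.h.p. all of them satisfy (6). If the messages violating (6) at some step had $\nu_t$-measure greater than $1/(nN^3)$, one would be drawn with probability at least $1-e^{-N}$. So w.h.p. this measure is at most $1/(nN^3)$ at every step, and
$$\sum_{t\le n}\mathbb E_{z\sim\nu_t}(r_t(z)-1)^2\le n\Gamma\tau^2+\frac1N\le\frac2N.$$

Stop the likelihood-ratio martingale $\prod_tr_t(z_t)$ just before this predictable sum exceeds $2/N$. The stopped product has mean one and second moment at most $e^{2/N}$, and w.h.p. it is never stopped. The likelihood ratio therefore tends to one in probability.

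It follows that the two joint laws of the world, corpus and messages are $o(1)$ apart in total variation. In the run on $P_0$, the accuracy in the true world is at most $2/N$ w.h.p., as in part (b). The same then holds in the true run. ∎

## Appendix B. Proof of the mixture law

**Proof of Theorem 2.**

**1. Coverage along a chain.** Fix $n$. By stepwise exposure, w.h.p. all but an $o(1)$ fraction of length-$n$ chains have a tree as their radius-$\ell$ neighborhood. The facts that a trace shares with such a chain form an interval.

There are $N(pM)^\ell$ admissible traces. For $i<\ell$, exactly $(\ell-i)(pM)^{\ell-i-1}$ of them contain $i+1$ given consecutive non-held facts of the chain. The corpus has $spD/\ell+O(1)$ traces.

In the limit, the coverage of a uniform chain is therefore described as follows.

- Each position is held independently with probability $q$.
- Each position receives an independent Poisson$(a)$ number of atomic examples.
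- Given the held positions, traces form a Poisson process of intervals of non-held positions. Those containing $i+1$ given consecutive non-held positions have total intensity $s(1-i/\ell)_+(pM)^{-i}$.

Let $\bar\alpha_n$ be the probability that all $n$ positions are covered in this model. Changing one example changes $\alpha_n$ by $O(1/N)$. The Efron–Stein inequality then gives $\alpha_n\to\bar\alpha_n$ in probability. By Lemma 1,
$$\lambda\to\max\Big\{\limsup_n\bar\alpha_n^{1/n},\ M^{-1/2}\Big\}.$$

**2. A run of non-held positions.** Let $g_n$ be the probability that $n$ consecutive non-held positions are all covered, and put $G(z)=\sum_{n\ge0}g_nz^n$. A non-held position is uncovered with probability $v$. Given this event, its two sides are independent, and the position $i\ge1$ steps later is uncovered with probability
$$v_i=v\exp\big(s(1-i/\ell)_+(pM)^{-i}\big).$$
Put $v_0=1$, so that $\sum_{i\ge0}v_iz^i=E(z)+vz/(1-z)$. Decomposing according to the first uncovered position gives $v=\sum_{i=1}^n(g_{i-1}-g_i)v_{n-i}$. Equivalently,
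$$\frac{vz}{1-z}=\big(1-(1-z)G(z)\big)\Big(E(z)+\frac{vz}{1-z}\Big).$$
Solving for $G$ gives $1/G(z)=1-z+vz/E(z)$.

**3. Joining the runs.** Held positions split a chain into independent runs, and each held position is covered with probability $1-e^{-a}$. Hence
$$\sum_n\bar\alpha_nz^n=\frac{G(pz)}{1-q(1-e^{-a})z\,G(pz)}=\frac1{1-z\big(1-qe^{-a}-pv/E(pz)\big)}.$$

The left side of (1) is strictly decreasing in $\bar\lambda$. The right side is nondecreasing, positive, and at most $qe^{-a}+pv<1$. So (1) has exactly one positive solution, and it lies in $(0,1)$.

The rational function above therefore has exactly one positive pole, at $1/\bar\lambda$. Its coefficients are nonnegative, so Pringsheim's theorem gives $\limsup_n\bar\alpha_n^{1/n}=\bar\lambda$.

**4. The optimal mixture.** If $\beta=1$, then $E\equiv1$, which gives (a). If $q=0$, then $v=e^{-c}$ for all $\beta$, while $E(z)$ is strictly increasing in $s$ for $z>0$. This gives (b).

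Now let $q>0$. Put $\kappa=1-e^{-c}$ and $x=(1-\beta)c$. Equation (1) becomes
$$\bar\lambda-\kappa=-e^{-c}\big(qe^{x}+pe^{-qx/p}-1\big)+pv\Big(1-\frac1{E(p/\bar\lambda)}\Big).\tag{8}$$
The first bracket equals $qx^2/(2p)+O(x^3)$, and on $[0,c]$ it is at least a positive constant times $x^2$. For fixed $M$ and small $x$, the last term is at least a positive constant times $x$. Thus $\bar\lambda>\kappa$ for $\beta$ slightly below one. At $\beta=0$, equation (1) gives $\bar\lambda<p$. Together these prove (c).

For (d), note that $\bar\lambda\ge1-qe^{-a}-pv$ is bounded away from zero, uniformly in $\beta$ and $M$. The last term of (8) is therefore
$$\frac{v^2x(1-1/\ell)}{M\bar\lambda}\big(1+O(1/M)\big).$$
A maximizer has $\bar\lambda\ge\kappa$, which forces $x=O(1/M)$. Uniformly for bounded $t=Mx$,
$$M^2(\bar\lambda-\kappa)\to-\frac{e^{-c}q}{2p}\,t^2+\frac{e^{-2c}(1-1/\ell)}\kappa\,t .$$
The limit has the unique maximizer $t=p(1-1/\ell)/(q(e^c-1))$, which proves (d). ∎

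**Proof of Proposition 3.**

**1. The pure sources.** Put $\kappa=1-e^{-c}$. For $\beta=1$, apply Theorems 1 and 2(a).

For $\beta=0$, give the learner every non-held fact, from which it can sample the traces itself. This larger corpus satisfies Definition 2. A second-moment calculation gives $\alpha_n\to p^n$ for each fixed $n$. By Lemma 1, its spectral coverage tends to $\max\{p,M^{-1/2}\}\le\kappa$.

**2. A small share of traces.** Lemma 6 applies to every set of covered facts. It therefore suffices to show that, for a small fixed $x=(1-\beta)c$, the spectral coverage exceeds $\kappa$ by a constant w.h.p. Constants below may depend on $p$, $\ell$ and $c$.

A fraction $p^\ell+o(1)$ of length-$\ell$ chains is admissible, so each fact lies in $O(x)$ sampled traces in expectation. Fix a length-$n$ chain with a tree neighborhood. Let $\mu_I$ be the expected number of traces that meet it in exactly the interval $I$, and put $z=1/(1-e^{-(c-x)})$.

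Up to $o(1)$, the chain is covered with probability $z^{-n}\,\mathbb Ez^{|\bigcup I|}$, where the union is over a Poisson process with intensities $\mu_I$. We have
$$\Big|\bigcup I\Big|\ge\sum|I|-\sum_{\text{pairs}}|I\cap I'|.$$
Tilt the intensities to $\mu_Iz^{|I|}$. Under the tilted law, the pair sum has expectation $O(nx^2)$. Jensen's inequality then bounds the covering probability below by
$$z^{-n}\exp\Big(\sum_I\mu_I(z^{|I|}-1)-Cnx^2\Big)-o(1).$$

Next use $z^{|I|}-1\ge|I|(z-1)+(|I|-1)(z-1)^2$. The traces contain $xD+O(1)$ facts and $xD(1-1/\ell)+O(1)$ consecutive pairs of facts, counted with multiplicity. The world contains $D$ facts and $DM$ consecutive pairs. Over a uniform chain, therefore,
$$\mathbb E\sum_I\mu_I|I|=nx+o(1),\qquad\mathbb E\sum_I\mu_I(|I|-1)=\frac{(n-1)x(1-1/\ell)}M+o(1).$$

Also, $-\log z+x(z-1)=\log\kappa+O(x^2)$. Apply Jensen's inequality over the chain, then concentration of $\alpha_n$, then Lemma 1. This gives, w.h.p.,
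$$\log\lambda\ge\log\kappa+\frac{x(1-1/\ell)}{M(e^c-1)^2}-Cx^2-o(1).$$
For small fixed $x>0$, the right side exceeds $\log\kappa$ by a positive constant. ∎
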